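# A short proof of low error min-sum clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every $(1+\alpha)$-approximation to the min-sum objective on a metric space is $\epsilon$-close to an unknown target clustering. Balcan and Braverman [2] proved that, given the optimal value, one can then efficiently find a clustering that is $O(\epsilon/\alpha)$-close to the target, whatever the number and sizes of the clusters.

We give a short, self-contained proof of this theorem. A maximal matching on the points shows that most of the data lies in well separated cores. To recover the cores up to a small error, it is enough to remove, $k$ times, a largest set whose size times radius is below a threshold. The same two lemmas also give a short analysis of the original algorithm of [2].

## 1 Introduction

A clustering objective is often a proxy: we minimize it because we expect cheap solutions to resemble some correct but unknown partition of the data. Balcan, Blum and Gupta [1] turned this expectation into a hypothesis, the $(c,\epsilon)$-property, under which every $c$-approximate solution misclassifies less than an $\epsilon$ fraction of the points. They showed that it can lead to accurate clusterings even when $c$-approximation is NP-hard.

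For the min-sum objective their argument needs all target clusters to be large. Small clusters cause two difficulties. First, reassigning many points need not change a partition much, since it may only relabel clusters. Second, points reassigned to the same small cluster can cost far more together than separately. Balcan and Braverman [2] overcame both difficulties by analyzing which pairs of clusters are cheap to merge. In this paper we show that both disappear if points are reassigned along a matching.

### 1.1 Our Results

We reprove the main theorem of [2] (Theorem 10 there), for every $\alpha>0$, every $k$, and arbitrary cluster sizes. Given the optimal value, or a constant factor estimate of it, a simple greedy algorithm finds a clustering that is $O(\epsilon/\alpha)$-close to the target (Theorem 5). The proof uses no outside results. It is simpler than the one in [2] in two respects.

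- **The structure comes from one exchange argument on points.** This replaces the graph of cheap merges, the case analysis that turns merges into partial moves, the passage from merge costs back to distances, and the use of cluster medians.
- **Each core is itself a candidate for the greedy step.** We therefore need no radius for each point, no mutual neighborhoods, and no averaging argument to show that some neighborhood covers most of a core.

Theorem 10 of [2] is stated for a particular algorithm, so we also derive it for that algorithm (Theorem 6). The error bound is $(24+480/\alpha)\epsilon$, where the proof in [2] gives $(36+1620/\alpha)\epsilon$. Finally, we deduce the guarantees of [2] for an unknown optimal value (Theorem 7). We do not treat the further results of [2] on large clusters, the inductive setting, or correlation clustering.

### 1.2 Related Work

**Work on the $(c,\epsilon)$-property:** The plan of discarding expensive points by Markov's inequality, to leave cores whose diameters are inversely proportional to their sizes, is due to [1]. Voevodski et al. [7] use such cores to cluster with few distance queries, assuming large clusters and the property for the balanced $k$-median objective. Their algorithm thresholds size times radius and extracts the denser clusters first. They also observe that an output cluster meeting a new core meets no other core. Algorithm 1 below works on the same principle.

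The closest work is [2], which contains the only earlier proof we know for arbitrary cluster sizes. We take three ideas from it: certifying the distance between clusterings by disjoint pairs, deleting a maximal matching (there, a matching of clusters), and charging the points that a greedy choice misses to the bad points that it takes. Lemma 4 is a streamlined form of that charging argument. Our contributions are the matching on points in Lemma 3, and the observation that largest tight sets then suffice with no size assumption.

**Work on approximation algorithms:** Behsaz et al. [4] give an $O(\log n)$-approximation for metric min-sum, improving on Bartal et al. [3]. Czumaj and Sohler [5] achieve a constant factor for small $k$, and Karthik et al. [6] give an approximation scheme that is fixed parameter tractable in $k$. As in [2], approximation algorithms enter only to estimate the optimal value when it is not given.

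## 2 Definitions and Preliminaries

Let $(S,d)$ be a metric space on $n$ points. A $k$-clustering $\mathcal C$ is a partition of $S$ into sets $C_1,\dots,C_k$, some of which may be empty (see the note ending Section 3.2). The distance between $k$-clusterings is the metric
$$dist(\mathcal C,\mathcal C')=\min_{\sigma}\frac1n\sum_{i=1}^k|C_i\setminus C'_{\sigma(i)}|,$$
where $\sigma$ ranges over the permutations of $[k]$. Two clusterings are *$\epsilon$-close* if their distance is less than $\epsilon$.

**Min-sum clustering.** For $x\in S$ and $C\subseteq S$, write $D(x,C)=\sum_{z\in C}d(x,z)$. The cost of a set $C$ is $\sum_{x\in C}D(x,C)$, and $\Phi(\mathcal C)$ is the total cost of the clusters of $\mathcal C$. Fix a $k$-clustering $\mathcal C^*=\{C_1^*,\dots,C_k^*\}$ minimizing $\Phi$, and put
$$n_i=|C_i^*|,\qquad \mathrm{OPT}=\Phi(\mathcal C^*),\qquad w=\mathrm{OPT}/n .$$
We assume $\mathrm{OPT}>0$, since otherwise an optimal clustering is trivial to find. Summing the triangle inequality over the points of $C$ gives the following.

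**Fact 1** *For all $x,y\in S$ and $C\subseteq S$,*
$$|C|\,d(x,y)\le D(x,C)+D(y,C)\qquad\text{and}\qquad D(x,C)\le |C|\,d(x,y)+D(y,C).$$

**The $(c,\epsilon)$-property.** Let $\mathcal C_T$ be the target $k$-clustering.

**Definition 2** [1] *The instance satisfies the $(1+\alpha,\epsilon)$-property if every $k$-clustering $\mathcal C$ with $\Phi(\mathcal C)\le(1+\alpha)\mathrm{OPT}$ is $\epsilon$-close to $\mathcal C_T$.*

We adopt two conventions that are implicit in [2]. First, $\epsilon n$ is a positive integer; rounding $\epsilon$ up to a multiple of $1/n$ does not change the property. Second, the notation $O(\epsilon/\alpha)$ treats $\alpha$ as bounded above. Our explicit bounds hold for all $\alpha>0$.

Under the property, $\mathcal C^*$ is itself $\epsilon$-close to $\mathcal C_T$. So the following holds with $m=2\epsilon n$, and with $m=\epsilon n$ if $\mathcal C_T=\mathcal C^*$:
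$$\Phi(\mathcal C)\le(1+\alpha)\mathrm{OPT}\quad\Longrightarrow\quad dist(\mathcal C^*,\mathcal C)<m/n. \tag{1}$$

## 3 The Min-sum Clustering Problem

**Overview of the argument.** We link a point $x$ to a point $y$ of another cluster when $y$ certifies that $x$ could join that cluster cheaply. Suppose we move points along disjoint links. Then no cluster more than doubles, so the total cost stays small. Each link also forces a misclassified point. Hence a maximal family of disjoint links is small, and deleting it separates the clusters. Section 3.1 proves this, and Section 3.2 shows that a greedy algorithm recovers most of what is left.

### 3.1 Structure of Min-Sum Instances

**Lemma 3** *Assume (1), and let $0<t\le\alpha\mathrm{OPT}/(18m)$. There are sets $G_i\subseteq C_i^*$, called cores, that together omit fewer than $4m+4\mathrm{OPT}/t$ points of $S$, such that for every $i$ and every $y\in G_i$:*

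*(i) $d(x,y)\le t/|G_i|$ for all $x\in G_i$;*

*(ii) $d(x,y)>2t/|G_i|$ for all $x$ in the other cores.*

**Proof:** Call $y\in C_i^*$ *light* if $D(y,C_i^*)\le t/2$. By Markov's inequality, at most $2\mathrm{OPT}/t$ points are not light. A *link* is a pair $(x,y)$ such that $y$ is a light point of some $C_i^*$, $x\notin C_i^*$, and $d(x,y)\le 4t/n_i$. For such a pair, Fact 1 gives $D(x,C_i^*)\le 9t/2$.

Suppose there are $m$ links, no two of which share a point. Form $\mathcal C'$ from $\mathcal C^*$ by moving $x$ to the cluster of $y$, for each of these links $(x,y)$. The two points of each link are apart in $\mathcal C^*$ and together in $\mathcal C'$, so every permutation $\sigma$ misclassifies at least one of them. Thus $dist(\mathcal C^*,\mathcal C')\ge m/n$.

Let $X_i$ be the set of points moved into $C_i^*$. They have distinct partners in $C_i^*$, so $|X_i|\le n_i$. By Fact 1, any two of them are within distance $9t/n_i$. Adding $X_i$ to $C_i^*$ therefore raises its cost by
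$$2\sum_{x\in X_i}D(x,C_i^*)+\sum_{x,x'\in X_i}d(x,x')\;\le\;9t|X_i|+9t|X_i|.$$
Removing the points that leave cannot raise the cost. So $\Phi(\mathcal C')\le \mathrm{OPT}+18tm\le(1+\alpha)\mathrm{OPT}$, contradicting (1).

A maximal family of disjoint links thus covers fewer than $2m$ points. Delete these points and all points that are not light. Then, in each cluster that has lost more than half of its points, delete the rest; this at most doubles the number of deletions. Let $G_i$ be what remains of $C_i^*$. Fewer than $4m+4\mathrm{OPT}/t$ points have been deleted, and every nonempty core satisfies $n_i/2\le|G_i|\le n_i$.

Let $y\in G_i$. If $x\in G_i$, then both points are light, and Fact 1 gives $d(x,y)\le t/n_i\le t/|G_i|$. If $x$ is in another core, then $(x,y)$ is not a link, by maximality. Hence $d(x,y)>4t/n_i\ge 2t/|G_i|$. ■

### 3.2 A Greedy Algorithm for Min-Sum Clustering

Call a set $A\subseteq S$ *tight* if it is empty or lies within distance $t/|A|$ of one of its points.

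---

**Algorithm 1** Largest Tight Set

**Input:** $(S,d)$, $k$, a threshold $t>0$.

For $j=1,\dots,k$, let $A_j$ be a largest tight subset of $S\setminus(A_1\cup\dots\cup A_{j-1})$.

**Output:** The clusters $A_1,\dots,A_k$, with any leftover points added arbitrarily.

---

To find $A_j$ it suffices to test, for each remaining point $c$ and each size $s$, the $s$ remaining points nearest to $c$. If the distances from each point are sorted once, the total time is $O(n^2\log n+kn^2)$.

The analysis rests on a counting lemma that does not involve the metric.

**Lemma 4** *Let $G_i\subseteq C_i^*$, $i\in[k]$, be sets that together omit $b$ points of $S$, and let $A_1,\dots,A_k\subseteq S$ be disjoint. Call $G_i$ intact in round $j$ if it is disjoint from $A_1,\dots,A_{j-1}$. Suppose that whenever $G_i$ is intact in round $j$:*

*(a) $|A_j|\ge|G_i|$;*

*(b) if $A_j$ meets $G_i$, then it meets no $G_l$ with $l\ne i$.*

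*Then every $k$-clustering extending $A_1,\dots,A_k$ is at distance at most $3b/n$ from $\mathcal C^*$.*

**Proof:** Call the $b$ omitted points *bad*, and call $G_i$ *hit* if some $A_j$ meets it. Pair each hit $G_i$ with the first $A_j$ that meets it. By (b), no $A_j$ is used twice. Pair the other $G_i$ with the unused $A_j$ arbitrarily, and renumber the clusters $C_i^*$ so that $G_i$ is paired with $A_i$. Then $G_i$ is intact in round $i$, so (a) gives $|A_i|\ge|G_i|$ for all $i$.

It follows that at most $b$ points lie outside $\bigcup_iA_i$. So the $G_i$ that are not hit contain at most $b$ points in total.

If $G_i$ is hit, then $A_i\setminus G_i$ consists of bad points by (b), and $|G_i\setminus A_i|\le|A_i\setminus G_i|$. The $A_i$ are disjoint, so the sum of $|G_i\setminus A_i|$ over the hit $G_i$ is also at most $b$.

Hence $\sum_i|G_i\cap A_i|\ge(n-b)-2b$, and all these points are classified correctly. ■

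We can now prove the main theorem. The case of known $w$ is $\rho=1$.

**Theorem 5** *Let the min-sum instance $(S,d)$ satisfy the $(1+\alpha,\epsilon)$-property, and let $w/\rho\le\hat w\le w$ for some $\rho\ge1$. With $t=\alpha\hat w/(36\epsilon)$, the output of Algorithm 1 is $(25+432\rho/\alpha)\epsilon$-close to the target. In particular, for constant $\rho$ it is $O(\epsilon/\alpha)$-close.*

**Proof:** Let $m=2\epsilon n$. Then $18tm=\alpha\hat wn\le\alpha\mathrm{OPT}$, so Lemma 3 gives cores omitting $b<(8+144\rho/\alpha)\epsilon n$ points. We check the conditions of Lemma 4, which are trivial for empty cores.

Let $G_i$ be nonempty and intact in round $j$. It is tight by (i), so $|A_j|\ge|G_i|$, which is (a). The tight set $A_j$ therefore has diameter at most $2t/|A_j|\le 2t/|G_i|$, and (b) follows from (ii).

So the output is within distance $3b/n$ of $\mathcal C^*$, which is $\epsilon$-close to the target. ■

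**Note:** Allowing empty clusters is only a convenience. Suppose that all $k$ clusters must be nonempty, including in Definition 2. If $k\le n-m$, split the clusters of $\mathcal C'$ in Lemma 3 until $k$ of them are nonempty, keeping each of the $m$ links together. This does not raise the cost, so the lemma stands. Each empty cluster in the output already accounts for a misclassified point, so filling these clusters with one point each at most doubles the error bound. If $k>n-m$, every $k$-clustering has more than $n-2m$ singletons. Any two are then $(4m/n)$-close, and there is nothing to prove.

### 3.3 The Original Algorithm and the Case of Unknown $w$

The algorithm of Balcan and Braverman uses different candidate sets. Let $B(x,\tau)$ be the closed ball of radius $\tau$ around $x$. Let $\tau_x$ be the least real $\tau$ with $\tau|B(x,\tau)|\ge t$; this is the definition used in their analysis, given before Lemma 8 of [2]. Put
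$$B_x=B(x,\tau_x),\qquad \tilde B_x=\{y: y\in B_x\text{ and }x\in B_y\}.$$
In round $j$, their algorithm takes as $A_j$ a largest set of the form $\tilde B_x\setminus(A_1\cup\dots\cup A_{j-1})$. They set $t=\alpha w/(20\epsilon)$ and assume throughout that $\mathcal C_T=\mathcal C^*$. By (1), the general case reduces to this one on replacing $\epsilon$ by $2\epsilon$.

**Theorem 6** *Let $(S,d)$ satisfy the $(1+\alpha,\epsilon)$-property with $\mathcal C_T=\mathcal C^*$. With $t=\alpha w/(20\epsilon)$, the output of the algorithm of [2] is $(24+480/\alpha)\epsilon$-close to the target.*

**Proof:** Lemma 3 with $m=\epsilon n$ gives cores omitting $b<(4+80/\alpha)\epsilon n$ points. For $x\in G_i$, (i) gives $\tau_x\le t/|G_i|$, and so $|B_x|\ge t/\tau_x\ge|G_i|$. If $x$ and $y$ lie in different cores, then (ii) gives $d(x,y)>2\max(\tau_x,\tau_y)$, so $B_x\cap B_y=\emptyset$. In particular no $\tilde B_z$ meets two cores, since $z$ would lie in two such balls.

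In each nonempty core $G_i$ choose a point $x_i$ with the smallest $\tau_{x_i}$, and let $G_i'=G_i\cap B_{x_i}$. This choice ensures that $G_i'\subseteq\tilde B_{x_i}$. For empty cores let $G_i'=\emptyset$. The sets $G_i'$ then satisfy (a) and (b) of Lemma 4.

Finally, $|G_i\setminus G_i'|\le|B_{x_i}\setminus G_i|$, and the sets $B_{x_i}\setminus G_i$ are disjoint and meet no core. So the $G_i'$ omit at most $2b$ points, and Lemma 4 bounds the error by $6b/n$. ■

When $w$ is unknown, we follow [2, Theorem 11] and estimate it with an approximation algorithm. We use two published results, valid for arbitrary metric min-sum instances:

- a constant factor approximation can be computed in time $k^{O(k)}n^{O(1)}$ [5];
- an $O(\log n)$-approximation can be computed in polynomial time [4].

The next theorem inherits the success probability of these randomized algorithms. Logarithms are to base 2.

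**Theorem 7** *Let $(S,d)$ satisfy the $(1+\alpha,\epsilon)$-property, with $w$ unknown. If $k\le\log n/\log\log n$, then a clustering that is $O(\epsilon/\alpha)$-close to the target can be found in polynomial time. For arbitrary $k$, one can find in polynomial time a list of at most $\frac12\log\log n+O(1)$ clusterings that contains such a clustering.*

**Proof:** An $r$-approximation with $r>1$ gives a number $U$ with $w\le U\le rw$. If $k\le\log n/\log\log n$, then $k^{O(k)}=n^{O(1)}$, so we may take $r$ constant. Apply Theorem 5 with $\hat w=U/r$ and $\rho=r$.

For arbitrary $k$, take $r=O(\log n)$ and run Algorithm 1 with $\hat w=U/4^j$ for $j=1,\dots,\lceil\log_4r\rceil$. One of these values lies in $[w/4,w]$, and Theorem 5 applies to it with $\rho=4$. ■

## 4 Conclusions and Open Questions

The theorem of Balcan and Braverman follows from one exchange argument and one counting argument. Moving points along a matching bounds the growth of every cluster and also certifies that the partition has changed, so small clusters need no separate treatment.

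For general $k$ and unknown $w$, our result gives a list of clusterings, as does that of [2]. By Theorem 5, a constant factor estimate of OPT on instances with the $(1+\alpha,\epsilon)$-property would reduce the list to a single clustering. We do not know whether such a clustering can be found in polynomial time without that estimate.
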